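# The Limits of Primal Recovery in Smoothed MAP Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed message passing solves the dual of the MAP linear program, and a feasible primal point must then be recovered from the messages. Meshi, Jaakkola and Globerson turn a dual gap $\epsilon$ into a primal gap of order $\sqrt{\tau\epsilon}$, where $\tau$ is the smoothing parameter. We determine how far this conversion can be improved, for models with bounded potentials, degrees, factor sizes and label sets. Allowing factors polynomial in $\tau$ and the model size, a primal gap of $\epsilon^\alpha$ takes linear time for $\alpha\le1/2$, is equivalent to solving general sparse linear systems for $1/2<\alpha\le1$, and is equivalent to general linear programming for $\alpha>1$. The equivalences preserve the number of real arithmetic operations up to logarithmic factors, and hardness holds for pairwise models with three labels and degree three. For mappings that read a neighborhood of radius $R$ we prove an unconditional bound. Given dual gap $\gamma$ per variable, the best worst-case primal gap per variable is $\Theta(\min\{\sqrt{\tau\gamma},1,\tau/R\}/R)$, unless this quantity is exponentially small in $\tau$.

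## 1 Introduction

Structured prediction requires finding the highest scoring assignment in a graphical model. A standard approach relaxes this MAP problem to a linear program (LP), smooths it with entropy terms, and minimizes the dual by message passing. The messages give an upper bound on the optimum. To certify that the bound is accurate one also needs a feasible primal point, but the beliefs defined by suboptimal messages are not consistent.

Meshi et al. (2012, 2014) proposed an inexpensive mapping from messages to feasible points. Their guarantee (Theorem 1.8 of the 2014 chapter) applies to any dual algorithm. Over a stated range of accuracies, dual gap $\epsilon$ gives primal gap $O(\sqrt{\tau\epsilon})$, with a constant that depends on the model. This is how their dual rate $O(\tau/\epsilon)$ becomes a primal rate $O(\tau^2/\epsilon^2)$. Savchynskyy and Schmidt (2012) gave a mapping that solves a small problem at each factor. Lee et al. (2020) use the rounding of Altschuler et al. (2017), and they too bound the primal error through the dual gradient. These results leave open whether a better mapping could avoid the square root.

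We show that there are two barriers. Any improvement of the exponent $1/2$ is as hard as solving general sparse linear systems, and a single linear system suffices to reach exponent $1$. Any exponent above $1$ is as hard as general linear programming. We then turn to mappings that are local in the graph, and find their optimal error up to a constant factor, outside a range that is exponentially small in $\tau$.

The closest earlier hardness result is due to Průša and Werner (2015), who reduce general LPs to MAP relaxations with three labels. We use their idea of encoding arithmetic in marginals. We also use the reduction to three-term equations found in Itai (1978), Kyng and Zhang (2017) and Ding et al. (2022). Those reductions concern solving a problem from scratch. Ours must also supply a nearly optimal solution of the smoothed dual, without knowing the answer to the encoded problem. The accuracy to which this can be done produces the two thresholds.

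Without smoothing, it is well known that even an optimal dual solution may leave a hard primal problem (see Megiddo, 1991, and for the MAP setting Werner, 2011). With smoothing, the dual optimum gives the primal optimum in closed form. The difficulty studied here therefore comes entirely from inexactness.

## 2 MAP and LP Relaxations

Consider $n$ discrete variables and a set of factors $c\subseteq\{1,\dots,n\}$, with score $\sum_i\theta_i(x_i)+\sum_c\theta_c(x_c)$. Throughout, all potentials lie in $[-1,1]$. A constant $d\ge3$ bounds the number of labels, the size of a factor, and the number of factors containing a variable. Constants in $O(\cdot)$ may depend on $d$.

A *region* $r$ is a variable or a factor, and a *state* is a pair $a=(r,x_r)$. There are $D=O(n)$ states. The local polytope is
$$\mathcal M_L=\{\mu\ge0:\ G\mu=g\}.$$
The equations say that each $\mu_r$ sums to one, and that for $i\in c$ the marginal $\mu_c^{(i)}$ of $\mu_c$ equals $\mu_i$. Each row and column of $G$ has $O(1)$ nonzero entries, all $\pm1$.

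### 2.1 The Smoothed LP and Its Dual

For $\tau\ge1$, the smoothed primal maximizes $P_\tau(\mu)=\theta\cdot\mu+\frac1\tau\sum_rH(\mu_r)$ over $\mathcal M_L$, where $H$ is entropy. Given messages $\delta_{ci}(x_i)$, put $\theta_i^\delta=\theta_i+\sum_{c\ni i}\delta_{ci}$ and $\theta_c^\delta=\theta_c-\sum_{i\in c}\delta_{ci}$. The dual objective and the beliefs are
$$F(\delta)=\frac1\tau\sum_r\log\sum_{x_r}e^{\tau\theta^\delta_r(x_r)},\qquad \mu_r(x_r;\delta)\propto e^{\tau\theta_r^\delta(x_r)}.$$

We use the following standard facts (see Meshi et al., 2014). The dual has a minimizer $\delta^*$, the primal optimum is $\mu^*=\mu(\delta^*)$, and $F(\delta^*)=P_\tau(\mu^*)$. The $(c,i)$ block of $\nabla F(\delta)$ is $\mu_i(\delta)-\mu_c^{(i)}(\delta)$, and $\nabla F$ is Lipschitz in $\ell_2$ with constant $L=O(\tau)$.

Define
$$\operatorname{gap}_D(\delta)=F(\delta)-F(\delta^*),\qquad \operatorname{gap}_P(\mu)=P_\tau(\mu^*)-P_\tau(\mu).$$
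Every feasible point has primal gap $O(n)$. For $\mu\in\mathcal M_L$ we have $\theta^\delta\cdot\mu=\theta\cdot\mu$, and hence
$$F(\delta)-P_\tau(\mu)=\tfrac1\tau\,\mathrm{KL}(\mu\,\|\,\mu(\delta)),\tag{1}$$
where the divergence is summed over regions.

We also use the Hellinger metric on nonnegative vectors, given by $h^2(\mu,w)=\sum_a(\sqrt{\mu_a}-\sqrt{w_a})^2$. It satisfies $h^2(\mu,w)\le\|\mu-w\|_1$. For collections of distributions, $h^2(\mu,w)\le\mathrm{KL}(\mu\|w)$.

## 3 A Basic Primal Mapping

We begin with a procedure that repairs inconsistent beliefs. It applies the rounding of Altschuler et al. (2017) to each factor.

**Algorithm 1** Computing $\operatorname{rep}(\nu)\in\mathcal M_L$ from $\nu\ge0$

1. Normalize each $\nu_i$ to obtain $\tilde\mu_i$. Use the uniform distribution if $\nu_i=0$.
2. For each $c$, go over all $i\in c$ and $x_i$. If the current marginal of $\nu_c$ at $x_i$ exceeds $\tilde\mu_i(x_i)$, scale that slice down to equality.
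3. For each $c$, the remaining marginal deficits $e_i\ge0$, $i\in c$, have a common total mass $m$. If $m>0$, add $m^{1-|c|}\prod_{i\in c}e_i(x_i)$ to $\nu_c$.

**Lemma 1.** *Algorithm 1 takes $O(n)$ operations, its output is feasible, and $\|\operatorname{rep}(\nu)-\nu\|_1=O(\|G\nu-g\|_1)$.*

*Proof.* The term added in Step 3 has marginals $e_i$, so the output is feasible. Step 1 moves $\nu_i$ by its normalization error. Step 2 only decreases marginals, so it removes mass at most $\sum_{i\in c}\|\nu_c^{(i)}-\tilde\mu_i\|_1$. Step 3 adds at most that mass plus the normalization error of $\nu_c$. Summing over regions gives the bound. □

The next lemma is proved in the Appendix. Part (b) is an analogue of Theorem 1.6 of Meshi et al. (2014), with no restriction on the range of accuracies.

**Lemma 2.** *The following hold with constants independent of $\tau$.*

*(a) For every $\mu\in\mathcal M_L$, $\operatorname{gap}_P(\mu)=O(h^2(\mu,\mu^*))$.*

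*(b) For every $\delta$, $\operatorname{gap}_P(\operatorname{rep}(\mu(\delta)))=O(\|\nabla F(\delta)\|_1)$.*

If $\operatorname{gap}_D(\delta)\le\epsilon$ then $\|\nabla F(\delta)\|_2^2\le2L\epsilon$. We thus recover the square-root guarantee
$$\operatorname{gap}_P(\operatorname{rep}(\mu(\delta)))=O(\sqrt{n\tau\epsilon}).\tag{2}$$

## 4 The Complexity of Primal Recovery

A *primal mapping* receives a model, $\tau$, $\delta$ and $\epsilon\in(0,1]$, with the promise that $\operatorname{gap}_D(\delta)\le\epsilon$. It returns $\tilde\mu\in\mathcal M_L$. It has *type* $(\alpha,\beta)$ if, for some constant $B$, it always achieves
$$\operatorname{gap}_P(\tilde\mu)\le Bn^B\tau^\beta\epsilon^\alpha.$$
Thus Eq. (2) gives type $(\frac12,\frac12)$.

We compare primal recovery with two general problems. In both, the input is an accuracy $\eta\in(0,1)$ and an integer system $Az=b$. The system has at most $N$ rows, columns and nonzero entries, and its entries have magnitude at most $U$, where $U\ge2$.

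- **LIN:** Given that a solution with entries in $[-1,1]$ exists, find $z$ with $\|Az-b\|_\infty\le\eta$.
- **LP:** Given that a solution with entries in $[0,1]$ exists, find $z\ge0$ with $\|Az-b\|_\infty\le\eta$.

Other known bounds on the solution can be absorbed into $U$ by scaling, and a linear objective can be handled by bisection. No condition number is assumed.

Algorithms in this section are deterministic. Real arithmetic, comparisons, $\exp$ and $\log$ have unit cost. The notation $\tilde O$ hides powers of $\log(NU/\eta)$ for LIN and LP, and powers of $\log(2n\tau/\epsilon)$ for mappings.

**Theorem 3.** *Fix $\alpha>0$, $\beta\ge0$ and $p\ge1$.*

*(a) If $\alpha\le\min\{\beta,\frac12\}$, a mapping of type $(\alpha,\beta)$ runs in time $O(n)$.*

*(b) If $\frac12<\alpha\le\min\{\beta,1\}$, a mapping of type $(\alpha,\beta)$ with time $\tilde O(n^p)$ exists if and only if LIN can be solved in time $\tilde O(N^p)$.*

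*(c) If $\alpha>\min\{\beta,1\}$, a mapping of type $(\alpha,\beta)$ with time $\tilde O(n^p)$ exists if and only if LP can be solved in time $\tilde O(N^p)$.*

*The "only if" statements hold even for mappings restricted to pairwise models with at most three labels and degree at most three.*

The three cases cover all types. Part (a) follows from Eq. (2), because $\min\{n,\sqrt{n\tau\epsilon}\}\le n(\tau\epsilon)^\alpha\le n\tau^\beta\epsilon^\alpha$. Section 4.1 proves the "if" statements, and Section 4.2 proves the "only if" statements.

### 4.1 Improved Mappings

Exponent $1$ is reached by a regularized Newton-type correction of the beliefs.

**Proposition 4.** *A feasible point with primal gap $O(\sqrt n\,\tau\epsilon)$ can be computed with $\tilde O(n)$ operations and at most one call to LIN, in which $N=O(n)$ and $\log(U/\eta)=O(\log(2n/\epsilon))$.*

*Proof.* Let $w=\mu(\delta)$ and $\kappa=\tau\epsilon$. If $\kappa\ge1$ then Eq. (2) suffices, so assume $\kappa<1$. Put
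$$S=\operatorname{diag}\big(3\sqrt{\kappa(w_a+\kappa)}\big),\qquad M=GS,\qquad \rho=g-Gw.$$
By Eq. (1), $h^2(\mu^*,w)\le\kappa$. Hence $\sqrt{\mu_a^*}+\sqrt{w_a}\le2\sqrt{w_a}+\sqrt\kappa\le3\sqrt{w_a+\kappa}$. It follows that $z^*=S^{-1}(\mu^*-w)$ satisfies $\|z^*\|_2\le1$ and $Mz^*=\rho$.

Let $\hat z$ minimize $\|z\|_2^2+\kappa^{-2}\|Mz-\rho\|_2^2$. Comparison with $z^*$ gives $\|\hat z\|_2\le1$ and $\|M\hat z-\rho\|_2\le\kappa$. Moreover,
$$(M^\top M+\kappa^2I)\hat z=M^\top\rho.$$
This system has $O(n)$ nonzero entries of size $O(1)$, and its least eigenvalue is at least $\kappa^2$. Rounding it to $O(\log(2n/\kappa))$ binary digits keeps its least singular value above $\kappa^2/2$ and moves its solution by at most $\kappa/2$. After halving the unknowns and clearing denominators, it is an instance of LIN. One call therefore gives $z$ with $\|z-\hat z\|_2\le\kappa$.

Set $\nu=w+Sz$. Then $\|z\|_2\le2$ and $\|G\nu-g\|_1=O(\sqrt n\,\kappa)$. We can write $\nu_a=w_a+u_a+v_a$ with
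$$|u_a|\le3\sqrt{\kappa w_a}\,|z_a|,\qquad |v_a|\le3\kappa|z_a|.$$
Since $|u_a|\le w_a+\frac94\kappa z_a^2$, we have $\nu_a\ge-\frac94\kappa z_a^2-3\kappa|z_a|$. The negative entries of $\nu$ thus have total mass $O(\sqrt n\,\kappa)$. Its positive part $\nu^+$ therefore also has residual $O(\sqrt n\,\kappa)$. Furthermore,
$$\Big|\sqrt{\nu_a^+}-\sqrt{w_a}\Big|\le\frac{|u_a|}{\sqrt{w_a}}+\sqrt{|v_a|},$$
so $h^2(\nu^+,w)\le18\kappa\|z\|_2^2+6\kappa\|z\|_1=O(\sqrt n\,\kappa)$.

Return $\tilde\mu=\operatorname{rep}(\nu^+)$. Lemma 1 gives $h^2(\tilde\mu,\nu^+)=O(\sqrt n\,\kappa)$. The triangle inequality then gives $h^2(\tilde\mu,\mu^*)=O(\sqrt n\,\kappa)$, and Lemma 2(a) completes the proof. □

Since $\min\{n,\sqrt n\,\tau\epsilon\}\le n(\tau\epsilon)^\alpha$ for $\alpha\le1$, this proves the "if" statement of part (b). For part (c), apply the following proposition with $\xi=\epsilon^\alpha$. Its proof is in the Appendix.

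**Proposition 5.** *If LP can be solved in time $\tilde O(N^p)$, then for every $\xi\in(0,1]$ a feasible point with primal gap at most $\xi$ can be found in time $O(n^p\log^{O(1)}(2n/\xi))$.*

### 4.2 Hardness of Improving the Exponent

The idea is to hide the unknown solution in a perturbation, of size $s$, of known beliefs. If these beliefs are bounded away from zero, the perturbation may have either sign, and the dual gap is of order $s^2/\tau$. If they are themselves of order $s$, nonnegativity of marginals constrains the solution, and the dual gap is of order $s/\tau$. In both cases, a feasible point with primal gap much smaller than $s$ reveals an approximate solution.

**Step 1: Three-term equations.** Take an instance of LIN or LP, and delete its zero columns. Introduce a variable $z_0$, intended to equal one, and write the system as $Az=bz_0$. In each row, move negative terms to the other side and add $z_0$ to both sides. Expand the coefficients in binary, and introduce a new variable for each doubling and each partial sum.

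This gives $O(N\log U)$ equations of the forms $z'+z''=z$ and $z'=z$. For some $W=(NU)^{O(1)}$ with $W\ge1$, they have two properties.

- The promised solution extends to one with $z_0=1$ and all entries at most $W$ in magnitude. For LP the extension is nonnegative.
- If these equations and $z_0=1$ all hold within $\zeta$, then the original variables satisfy $\|Az-b\|_\infty\le W\zeta$.

The second property holds because $l$ doublings accumulate error at most $2^l\zeta$, and each row has $O(N\log U)$ terms.

**Step 2: Clauses.** A *literal* is a variable $y\in[0,1]$ or its complement $1-y$. A *clause* requires two or three literals to sum to one. Fix an odd integer $k$, to be chosen later, and translate the equations as follows.

| | LIN | LP |
|---|---|---|
| Scale $s$ | $2^{-k}/3$ | $2^{-k}$ |
| Variable representing $z$ | $y=\frac13+sz$ | $y=sz$ |
| Clauses for $z'+z''=z$ | $y'+y''+\bar y=1$ and $y+o+\bar y=1$ | $y'+y''+(1-y)=1$ |
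| Clause for $z'=z$ | $y'+(1-y)=1$ | $y'+(1-y)=1$ |
| Chain, $1\le j<k$ | $t_{j+1}+t_{j+1}+t_j=1$ | $t_{j+1}+t_{j+1}+(1-t_j)=1$ |
| Default guess | $1/3$ | $s$ |
| Lower bound $\ell_0$ | $1/4$ | $s$ |

Both systems also contain $t_1+t_1=1$ and $y_0+(1-t_k)=1$, where $y_0$ represents $z_0$. For LIN, each sum has its own new variable $\bar y$, and we add the clause $o+o+o=1$.

The chain forces $t_j=\frac13(1-(-\frac12)^j)$ for LIN and $t_j=2^{-j}$ for LP. In both cases it enforces $z_0=1$. Assume $Ws\le1/4$. Then the promised solution gives a solution $y^*$ of all clauses with entries in $[0,1]$.

Define an explicit guess $\hat y$ by giving each $t_j$ its exact value and every other variable the default guess. Then $\|y^*-\hat y\|_\infty\le Ws$, and every literal is at least $\ell_0$ at $\hat y$.

Conversely, suppose $y$ has entries in $[0,1]$ and satisfies all clauses within $\zeta$. By induction, each $t_j$ is within $\zeta$ of its exact value. The variables $z$ represented by $y$ then satisfy the equations of Step 1, and $z_0=1$, within $3\zeta/s$. Therefore
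$$\|Az-b\|_\infty\le3W\zeta/s,\tag{3}$$
and $z\ge0$ in the LP case.

**Step 3: The model.** For each variable $y$ of Step 2, create a path of binary nodes, one for each occurrence of $y$. On a path edge, call the two agreeing states *allowed*.

For each clause, create a node whose label selects one of its two or three positions. Join it to the binary node of each position. A state of this edge is allowed when the truth value of the literal agrees with whether its position is selected. All node states are allowed, and the remaining edge states are *forbidden*.

The graph is simple, with degree at most three and at most three labels. It has $n=O(N\log U+k)$ nodes.

Each allowed state $a$ has an associated literal $\ell_a$. On a binary node or path edge, this is $y$ for label $1$ and $1-y$ for label $0$. On a clause node or one of its edges, it is the selected literal. For $\tau\ge4\log(1/s)$, define
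$$w_a=\begin{cases}\ell_a(\hat y)&a\text{ allowed},\\ e^{-\tau}&a\text{ forbidden},\end{cases}\qquad \theta_a=\frac1\tau\log w_a\in[-1,0],\qquad \epsilon=\frac{DW^2s^2}{\ell_0\tau}.$$

**Lemma 6.** *In this model $\operatorname{gap}_D(0)\le\epsilon$. From any $\mu\in\mathcal M_L$ one can read off in linear time a vector $z$, nonnegative in the LP case, such that*
$$\|Az-b\|_\infty=O\Big(\frac Ws\big(\operatorname{gap}_P(\mu)+\epsilon\big)\Big).$$

*Proof.* Let $Z_r$ be the sum of $w_a$ over the states of $r$. Then $\tau F(0)=\sum_r\log Z_r$ and $\tau P_\tau(\mu)=-\sum_a\mu_a\log(\mu_a/w_a)$.

Put $\mu^\circ_a=\ell_a(y^*)$ on allowed states and $\mu^\circ_a=0$ elsewhere. This point is feasible because $y^*$ satisfies the clauses. Using $\log t\le t-1$ twice gives
$$\tau\big(F(0)-P_\tau(\mu^\circ)\big)\le\sum_a\Big(\mu_a^\circ\log\frac{\mu_a^\circ}{w_a}-\mu_a^\circ+w_a\Big)\le\sum_a\frac{(\mu_a^\circ-w_a)^2}{w_a}.$$
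An allowed state contributes at most $W^2s^2/\ell_0$. A forbidden state contributes $e^{-\tau}\le s^4$, which is smaller. This proves the first claim.

Now let $v$ be the total mass of $\mu$ on forbidden states. Obtain $w'$ and $Z_r'$ by raising the forbidden weights to $e^{-\tau/2}\le s^2$. Nonnegativity of the KL divergence gives
$$P_\tau(\mu)=-\frac v2-\frac1\tau\sum_a\mu_a\log\frac{\mu_a}{w'_a}\le-\frac v2+\frac1\tau\sum_r\log Z_r'.$$
Each region has at most three allowed states, so $Z_r\ge1-3Ws\ge1/4$. Hence $\sum_r\log(Z_r'/Z_r)\le4Ds^2\le4\tau\epsilon$. We obtain $P_\tau(\mu)\le F(0)+4\epsilon-v/2$, and so
$$v\le2\operatorname{gap}_P(\mu)+10\epsilon.$$

Read each $y$ as the probability of label $1$ at the first node of its path. Marginals along a path differ by at most $v$. The probability that a clause selects a position differs by at most $v$ from the probability that the literal there is true. Every clause therefore holds within $6v$, and Eq. (3) applies. □

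**Step 4: Choosing the scales.** Run a mapping of type $(\alpha,\beta)$ on this model with $\delta=0$. Let $Q=NU/\eta$. In the bounds below, the exponents $O(1)$ depend only on $\alpha$, $\beta$ and $B$.

Suppose $\alpha>1/2$. Use the LIN encoding with $\tau=4\log(1/s)$. Then $\epsilon\le(Qk)^{O(1)}s^2$, and Lemma 6 gives
$$\|Az-b\|_\infty\le(Qk)^{O(1)}\big(s^{2\alpha-1}+s\big).$$

Suppose $\alpha>\min\{\beta,1\}$. Use the LP encoding with $\tau=s^{-\lambda}$ for a constant $\lambda>0$. Then $\epsilon=DW^2s^{1+\lambda}$, and Lemma 6 gives
$$\|Az-b\|_\infty\le(Qk)^{O(1)}\big(s^{\alpha-1+\lambda(\alpha-\beta)}+s^\lambda\big).$$
Both exponents of $s$ can be made positive: take $\lambda$ small if $\alpha>1$, and otherwise take it large, since then $\alpha>\beta$.

In either case, taking $k$ to be a sufficiently large constant times $\log Q$ makes the residual at most $\eta$. It also ensures $Ws\le1/4$, $\epsilon\le1$ and $\tau\ge4\log(1/s)$. We then have $n=O(N\log Q)$ and $\log(2n\tau/\epsilon)=O(\log Q)$. One call to a mapping with time $\tilde O(n^p)$ thus solves the instance in time $\tilde O(N^p)$. This completes the proof of Theorem 3. □

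In the LIN encoding $\tau=O(\log Q)$. The first barrier therefore remains even if the mapping is allowed time polynomial in $\tau$.

## 5 Local Mappings

For mappings that work by passing messages, we can bound the error without reference to any other problem. Call two variables adjacent if they share a factor, and regard $\delta_{ci}$ as data of the factor $c$.

A mapping is *$R$-local* if each $\tilde\mu_r$ depends on $(\theta,\delta)$ only through regions whose variables are all within distance $R$ of $r$. It may use unlimited computation and shared randomness. It may also know the whole graph, $\tau$, and a number $\gamma>0$ such that $\operatorname{gap}_D(\delta)\le\gamma n$. Its output must be feasible whenever this promise holds.

**Theorem 7.** *Let $\tau\ge1$ and $\gamma>0$, let $R\ge1$ be an integer, and put*
$$\mathcal E=\frac1R\min\Big\{\sqrt{\tau\gamma},\ 1,\ \frac\tau R\Big\}.$$

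*(a) A deterministic $R$-local mapping achieves primal gap $O(n\mathcal E)$ in time $O(nR)$.*

*(b) There is an absolute constant $K$ such that the following holds whenever $\mathcal E\ge Ke^{-\tau/4}$ and $n$ is a multiple of $4R+2$. Every $R$-local mapping has expected primal gap at least $n\mathcal E/K$ on some attractive binary model on the $n$-cycle, with input $\delta=0$ and $\operatorname{gap}_D(0)\le\gamma n$.*

### 5.1 The Upper Bound

We use two results about a convex function $F$ with $L$-Lipschitz gradient.

- After $j$ steps, the accelerated gradient method has $F(\delta^j)-F(\delta^*)\le2L\|\delta^0-\delta^*\|_2^2/(j+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4).
- After $j$ steps, the method OGM-G has $\|\nabla F(\delta^j)\|_2^2\le4L(F(\delta^0)-F(\delta^*))/(j+1)^2$ (Kim and Fessler, 2021, Theorem 6.1).

Both bounds also hold for $j=0$. Both methods take linear combinations of iterates and gradients with predetermined coefficients, at cost $O(n)$ per step. After $j$ steps, the messages into a variable depend only on data within distance $j+1$. Taking at most $R-1$ steps and applying Algorithm 1 to the beliefs is therefore $R$-local.

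*Proof of Theorem 7(a).* Running $R-1$ steps of OGM-G from $\delta$ gives $\|\nabla F\|_1=O(n\sqrt{\tau\gamma}/R)$. Lemma 2(b) turns this into the first bound.

For the bound $O(n\tau/R^2)$, start from zero and run each method in turn for $\lfloor(R-1)/2\rfloor$ steps. This combination is described in Remark 3.1 of Kim and Fessler. The Appendix shows that some minimizer has $\|\delta^*\|_2^2=O(n)$. The result is $\|\nabla F\|_1=O(n\tau/R^2)$, and Lemma 2(b) applies again.

If $\tau\le R$, this is also $O(n/R)$. If $\tau>R$, run the same procedure with smoothing parameter $R$, and use $|P_\tau-P_R|=O(n/R)$ on $\mathcal M_L$. The choice among these procedures depends only on $\tau$, $\gamma$ and $R$. □

### 5.2 The Lower Bound

We move in small steps from a model that favors label $0$ to one that favors label $1$. At some step the output must change noticeably. Interleaving the two models of that step then forces disagreements along the cycle. Such chains of locally indistinguishable inputs are a standard device in distributed computing.

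*Proof of Theorem 7(b).* Take $K=21600$. The hypothesis implies $\tau\ge12$ and $\tau\gamma\ge2e^{-\tau/2}$. Put $m=2R+1$ and $\Lambda=\max\{6/\tau,1/m\}\le1/2$. Writing $H(u)$ for binary entropy, let
$$\psi(\phi)=\tfrac1\tau\log(1+e^{\tau\phi})=\max_{0\le u\le1}\big(\phi u+H(u)/\tau\big).$$

**The ladder.** In $[0,\Lambda]$, mark the endpoints, the multiples of $1/(8m)$, and the points $\phi$ at which $e^{-\tau\phi/2}$ is a multiple of $\sqrt{\tau\gamma/2}$. Reflect these points about zero to obtain $-\Lambda=\phi^0<\dots<\phi^J=\Lambda$. Their number satisfies
$$J\le2\big(1+8m\Lambda+\sqrt{2/(\tau\gamma)}\big)\le\frac{300}{R\mathcal E}.\tag{4}$$
Let $\phi,\phi'$ be equal or consecutive points, with mean $\bar\phi$. Then
$$\psi(\phi)+\psi(\phi')-2\psi(\bar\phi)\le\tfrac1\tau\big(e^{-\tau|\phi|/2}-e^{-\tau|\phi'|/2}\big)^2\le\gamma/2.\tag{5}$$
For nonnegative points this holds because $e^{-\tau\phi}/\tau-\psi(\phi)$ is convex. For nonpositive points, use $\psi(\phi)=\phi+\psi(-\phi)$.

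**The models.** Divide the cycle into arcs of $m$ nodes, and assign the values $\phi$ and $\phi'$ to alternate arcs. Let $\phi_i$ be the value at node $i$. For $x_i\in\{0,1\}$, set
$$\theta_i(x_i)=\phi_ix_i,\qquad\theta_{i,i+1}(x_i,x_{i+1})=\phi_ix_i-\tfrac12\mathbf 1[x_i\ne x_{i+1}].$$
Direct summation gives $F(0)=n(\psi(\phi)+\psi(\phi'))+\frac n\tau\log(1+e^{-\tau/2})$. Using equal node marginals and perfect agreement on edges gives $P_\tau(\mu^*)\ge2n\psi(\bar\phi)$. By Eq. (5), all these models satisfy $\operatorname{gap}_D(0)\le\gamma n$.

**The primal gap.** For $\mu\in\mathcal M_L$, let $u_i=\mu_i(1)$ and $V=\sum_i|u_{i+1}-u_i|$. Let $v_i\ge|u_{i+1}-u_i|$ be the probability of disagreement on edge $(i,i+1)$.

The entropy of this edge is at most $H(u_i)+H(v_i)$, and $H(v_i)/\tau-v_i/4\le\psi(-\frac14)\le e^{-\tau/4}$. Hence
$$P_\tau(\mu)\le2\sum_i\big(\phi_iu_i+H(u_i)/\tau\big)-V/4+ne^{-\tau/4}.$$
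Starting from an arc boundary, the partial sums of $2(\phi_i-\bar\phi)$ have magnitude at most $m|\phi-\phi'|\le1/8$, and the full sum is zero. Summation by parts gives $2\sum_i(\phi_i-\bar\phi)u_i\le V/8$. Therefore
$$\operatorname{gap}_P(\mu)+ne^{-\tau/4}\ge\frac V8+2\sum_i\big[\psi(\bar\phi)-\bar\phi u_i-H(u_i)/\tau\big].\tag{6}$$
Every bracket is nonnegative.

**Comparing outputs.** Fix an $R$-local mapping. Let $n\Gamma$ be the largest expectation of the left side of Eq. (6), over the models above and their rotations. Let $q_j$ be the expected average of the outputs $u_i$ on the constant model $\phi=\phi'=\phi^j$.

We have $\psi(\phi)\ge\max\{\phi,0\}$ and $H(u)/\tau\le\Lambda/8$. Applying Eq. (6) at the two ends of the ladder gives $\Gamma\ge2\Lambda(\frac78-q_J)$ and $\Gamma\ge2\Lambda(q_0-\frac18)$. Thus
$$q_J-q_0\ge\tfrac34-m\Gamma.$$

Next take $\phi=\phi^j$ and $\phi'=\phi^{j+1}$, and rotate the model uniformly at random. The center of each arc is uniformly distributed on the cycle. It sees exactly the data it would see in the corresponding constant model. The expected outputs at successive centers thus alternate between $q_j$ and $q_{j+1}$.

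There are $n/m$ centers, so $\mathbb EV\ge\frac nm|q_{j+1}-q_j|$. Eq. (6) now gives $|q_{j+1}-q_j|\le8m\Gamma$. Summing over $j$ yields $\frac34\le9mJ\Gamma$.

By Eq. (4) and $m\le3R$, we conclude that $\Gamma\ge\mathcal E/10800=2\mathcal E/K$. Subtracting $e^{-\tau/4}\le\mathcal E/K$ completes the proof. □

## 6 Discussion

We have classified the guarantees of the form $n^{O(1)}\tau^\beta\epsilon^\alpha$ for primal recovery. The exponent $1/2$ of Meshi et al. cannot be improved in nearly linear time unless general sparse linear systems can be solved in nearly linear time. One linear solve does improve it. Ignoring factors of $n$, any dual algorithm then needs accuracy $\epsilon/\tau$, instead of $\epsilon^2/\tau$, to deliver primal accuracy $\epsilon$. Recovery with no loss in either $\tau$ or $\epsilon$ is type $(1,0)$, and is equivalent to linear programming.

Within its range, Theorem 7 shows that Eq. (2) is optimal among mappings of constant radius, in its dependence on $n$, $\tau$ and $\epsilon$ together, when $\tau\epsilon\le n$. It also bears on the common practice of stopping once the dual gap is comparable to the smoothing error, so that $\tau\gamma$ is of order one. At that accuracy, a local mapping that discards the messages is optimal in the worst case, up to a constant.

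Our lower bounds concern mappings that know only the dual gap of their input. The iterates of a particular algorithm may have more structure, such as unusually small gradients, and may then admit better primal rates. The reductions of Theorem 3 use three labels, and we do not know the corresponding classification for binary pairwise models.

## Appendix: Remaining Proofs

**Proof of Lemma 2.** Call $\delta$ *tame* if every message satisfies $\max\delta_{ci}-\min\delta_{ci}\le4$. For tame $\delta$, all entries of $w=\mu(\delta)$ are at least $e^{-O(\tau)}$.

We use a standard comparison between the KL divergence and the Hellinger metric. For $t\le4$, the inequality $\log t\le2(\sqrt t-1)$ gives $t\log t-t+1\le5(\sqrt t-1)^2$. For $t\ge4$, we have $t\log t-t+1\le4(\sqrt t-1)^2\log t$. Apply these with $t=\mu_a/w_a$, multiply by $w_a$, and sum. This gives $\mathrm{KL}(\mu\|w)=O(\tau h^2(\mu,w))$. By Eq. (1),
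$$\operatorname{gap}_P(\mu)=O\big(h^2(\mu,\mu(\delta))\big)\quad\text{for tame }\delta\text{ and }\mu\in\mathcal M_L.\tag{7}$$

We claim that for every $\delta$ there is a tame $\delta'$ with
$$\|\mu(\delta')-\mu(\delta)\|_1=O(\|\nabla F(\delta)\|_1).\tag{8}$$
To construct it we use the star update of Meshi et al. At a variable $i$ that belongs to $N_i$ factors, this update is
$$\delta_{ci}\leftarrow m_{ci}-\frac{\theta_i+\sum_{c'\ni i}m_{c'i}}{N_i+1},\qquad m_{ci}(x_i)=\frac1\tau\log\sum_{x_{c\setminus i}}e^{\tau(\theta_c(x_c)-\sum_{j\in c\setminus i}\delta_{cj}(x_j))}.$$
Each of $\theta_i$ and $m_{ci}$ varies by at most $2$, so the new messages into $i$ vary by at most $4$.

The update replaces $\mu_i$ and all the $\mu_c^{(i)}$ by their normalized geometric mean. It preserves the conditionals $\mu_c(\cdot\mid x_i)$ and all other beliefs. Let $\sigma_i=\sum_{c\ni i}\|\mu_c^{(i)}-\mu_i\|_1$. The unnormalized geometric mean lies entrywise between the smallest and largest of these distributions, so it is within $\sigma_i$ of $\mu_i$ in $\ell_1$. Normalization moves it by at most another $\sigma_i$. The beliefs therefore change by $O(\sigma_i)$ in total.

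Color the variables with $O(1)$ colors so that adjacent variables have different colors. Updates within one color class do not interact. Together they change the beliefs by $O(\|\nabla F\|_1)$, and so increase $\|\nabla F\|_1$ by at most a constant factor. Updating each class once produces a tame $\delta'$ that satisfies Eq. (8).

For $\delta=\delta^*$, Eq. (8) gives $\mu(\delta')=\mu^*$, and Eq. (7) proves part (a). This $\delta'$ is a minimizer. Adding a constant to a message does not change $F$, so some minimizer has all entries in $[0,4]$, as used in Section 5.1.

For general $\delta$, Lemma 1 and Eq. (8) give $\|\operatorname{rep}(\mu(\delta))-\mu(\delta')\|_1=O(\|\nabla F(\delta)\|_1)$. Applying Eq. (7) to $\delta'$ proves part (b). □

**Proof of Proposition 5.** We use successive piecewise linear approximations, a classical approach to separable convex problems (cf. Hochbaum and Shanthikumar, 1990). Write $P_\tau(\mu)=\sum_af_a(\mu_a)$, where $f_a(t)=\theta_at-\frac1\tau t\log t$ is concave. Since $\int_0^1(1+\log t)^2dt=1$, the Cauchy–Schwarz inequality gives
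$$|f_a(t)-f_a(t')|\le2\sqrt{|t-t'|}\qquad\text{for }t,t'\in[0,1].\tag{9}$$

Fix $\eta=2^{-k}$ and a current point $\mu\in\mathcal M_L$. Let $T_a$ consist of $\mu_a$ and the points $\mu_a\pm2^{-j}$, $0\le j\le k$, clipped to $[0,1]$. Consider the linear program that chooses a distribution $\pi_a$ on each $T_a$ to maximize
$$\Psi(\pi)=\sum_a\sum_{t\in T_a}\pi_a(t)f_a(t),$$
subject to $G\nu=g$, where $\nu_a$ is the mean of $\pi_a$. It has $O(nk)$ nonzero coefficients.

We claim that its optimum satisfies
$$\Psi^*\ge\tfrac12\big(P_\tau(\mu)+P_\tau(\mu^*)\big)-O(n\sqrt\eta).$$
To see this, we represent the feasible point $(\mu+\mu^*)/2$ one coordinate at a time.

If $|\mu_a^*-\mu_a|\ge\eta$, then $T_a$ contains $t=\mu_a+\rho(\mu_a^*-\mu_a)$ for some $\rho\in[\frac12,1]$. Put weight $1/(2\rho)$ on $t$ and the rest on $\mu_a$. The mean is the midpoint, and by concavity the value is at least $\frac12(f_a(\mu_a)+f_a(\mu_a^*))$. Otherwise, the midpoint is a convex combination of points of $T_a$ within $\eta$ of $\mu_a$, and Eq. (9) bounds the loss by $O(\sqrt\eta)$. This proves the claim.

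To use the LP solver, round the coefficients to $O(k+\log n)$ binary digits. Absorb the rounding error in each equation by a slack $\eta(2z-1)$, with $z+z'=1$ and $z,z'\ge0$. Express the condition that $\Psi(\pi)$ is at least a given level by one more scaled slack variable, and clear denominators.

Bisect on the level, stopping each call at its time bound and checking its output. Every level at most $\Psi^*$ succeeds. After $O(k+\log n)$ calls, and after normalizing each $\pi_a$, we have $\Psi(\pi)\ge\Psi^*-O(n\eta)$ and $\|G\nu-g\|_1=O(n\eta)$.

By concavity, $\sum_af_a(\nu_a)\ge\Psi(\pi)$. Lemma 1 and Eq. (9) now give
$$\operatorname{gap}_P(\operatorname{rep}(\nu))\le\tfrac12\operatorname{gap}_P(\mu)+O(n\sqrt\eta).$$
Start from the uniform point and repeat this step $k$ times. The final gap is $O(n2^{-k/2})$, which is at most $\xi$ for some $k=O(\log(2n/\xi))$. □

## References

J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *NIPS*, 2017.

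A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1), 2009.

M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.

D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4), 1990.

A. Itai. Two-commodity flow. *Journal of the ACM*, 25(4), 1978.

D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *Journal of Optimization Theory and Applications*, 188, 2021. arXiv:1803.06600.

R. Kyng and P. Zhang. Hardness results for structured linear systems. In *FOCS*, 2017.

J. N. Lee, A. Pacchiano, P. Bartlett, and M. I. Jordan. Accelerated message passing for entropy-regularized MAP inference. In *ICML*, 2020.

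N. Megiddo. On finding primal- and dual-optimal bases. *ORSA Journal on Computing*, 3(1), 1991.

O. Meshi, T. Jaakkola, and A. Globerson. Convergence rate analysis of MAP coordinate minimization algorithms. In *NIPS*, 2012.

O. Meshi, T. Jaakkola, and A. Globerson. Smoothed coordinate descent for MAP inference. In *Advanced Structured Prediction*. MIT Press, 2014. Theorem numbers refer to the authors' draft.

D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37(4), 2015.

B. Savchynskyy and S. Schmidt. Getting feasible variable estimates from infeasible ones: MRF local polytope study. arXiv:1210.4081, 2012.

T. Werner. How to compute primal solution from dual one in MAP inference in MRF? *Control Systems and Computers*, 2011.
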